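# PARAMETRIC OR NONPARAMETRIC WITHOUT FINITE VARIANCES: A CRITERION FOR THE JOINT NORMAL LIMIT

Claude

*Autonomous unpublished manuscript*

*Abstract:* When are parametric and nonparametric estimators of the same quantity jointly asymptotically normal? The focused information criterion (FIC) of Jullum and Hjort rests on such a limit, proved for influence functions with finite variance. We replace finite variance by a tail condition that is both necessary and sufficient, whether the estimators are normalised by nonrandom matrices or by their estimated covariance matrix. We work with i.i.d. data, smooth but possibly misspecified likelihoods, and smooth functions of means and of root-$n$ estimable functionals such as quantiles. The influence functions must be linearly independent. Moments of order $4/3$ suffice for the equivalence, and this order cannot be lowered. The main step is a converse limit theorem for self-normalised sums in fixed dimension, which needs neither moments nor symmetry. In particular, for a distribution not concentrated on a hyperplane, the multivariate Student statistic is asymptotically standard normal if and only if the distribution has mean zero and lies in the generalised domain of attraction of the normal law.

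*Key words and phrases:* Domain of attraction, focused information criterion, heavy tails, leverage, self-normalised sums.

## 1. Introduction

The focused information criterion of Claeskens and Hjort (2003) ranks models by how precisely they estimate a chosen quantity, the focus parameter. Jullum and Hjort (2017), henceforth JH, extended it so that misspecified, non-nested parametric models can compete with a nonparametric estimator. Their main result, Proposition 1, says that the competing estimators are jointly asymptotically normal at rate $\sqrt n$. Their FIC formulae and selection probabilities are derived from it.

The approach has since been carried over to mixed models (Cunen, Walløe and Hjort (2020)) and time series (Hermansen, Hjort and Jullum (2026)). Its bias estimates have been refined by Dæhlen, Hjort and Hobæk Haff (2024), and Claeskens and Hjort (2026) give a survey. Under higher moment assumptions, error bounds for normal limits of this type are available (Shao and Zhang (2022)). All this work takes the variances to be finite. That can fail for a focus as simple as the mean, and it can fail for the score of a light-tailed model fitted to heavy-tailed data.

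### 1.1. The studentised limit

The FIC compares estimates on the scale of their *estimated* variances and covariances. The relevant question is therefore when the studentised vector of estimators is asymptotically standard normal. Studentisation damps large observations, so it might conceivably produce a normal limit where no nonrandom normalisation does.

For a single mean it cannot, by the theorem of Giné, Götze and Mason (1997). See Chistyakov and Götze (2004) for the other possible limits, and Mason (2005) for one-dimensional triangular arrays. The FIC involves at least two estimators, however, and less is known for vectors.

A distribution is in the *generalised domain of attraction of the normal law* if its centred partial sums, multiplied by suitable nonrandom matrices, have a standard normal limit. Hahn and Klass (1980) characterised this domain by a tail condition, and Maller (1993) characterised it by negligible leverages. Vu, Maller and Klass (1996) showed that membership, with mean zero, makes the multivariate Student statistic asymptotically standard normal. The converse was proved by Giné and Götze (2004) for symmetric distributions, and by Martsynyuk (2013) under another restriction on the distribution. To our knowledge the general converse has remained open. It does not reduce to the one-dimensional theorem, since every projection can be attracted to the normal law without the vector being so.

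We prove this converse and use it to turn JH's Proposition 1 into an equivalence.

### 1.2. Motivating illustration

Let the data have the Pareto tail $y^{-\alpha}$ for $y\ge1$, and let the focus be the mean. The sample mean competes with $\widehat\alpha/(\widehat\alpha-1)$, where $\widehat\alpha$ is the maximum likelihood estimator. The influence functions are $y-\mu$ and a multiple of $\log y-1/\alpha$.

JH's proposition covers $\alpha>2$. At $\alpha=2$ the two estimators have different rates, $(n/\log n)^{1/2}$ and $n^{1/2}$. Our results show that the studentised pair is still asymptotically standard normal, and that the FIC still selects the correct model with limiting probability $0.843$. For $4/3<\alpha<2$ the ratio in condition (e) below tends to $1-\alpha/2$ in the first coordinate. Hence neither studentisation nor any nonrandom matrix normalisation gives a standard normal limit.

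### 1.3. The present paper

Section 2 states the criterion and derives it from a theorem on self-normalised sums. That theorem is proved in Section 3. Section 4 gives consequences for the Student statistic and the FIC, and shows that the moment order $4/3$ is sharp. Section 5 contains concluding remarks.

## 2. Derivation of the Joint Limit

Let $Y_1,\ldots,Y_n$ be i.i.d. from $G$, with empirical distribution $\widehat G_n$. The focus parameter is $\mu=T(G)$, and $\widehat\mu_{\rm np}=T(\widehat G_n)$. There is a fixed number $k\ge0$ of parametric models.

For a generic model $f(y;\theta)$, write $u(y;\theta)$ and $I(y;\theta)$ for the first two derivatives of $\log f$ in $\theta$. Let $\theta_0$ be the least false parameter, which minimises the Kullback–Leibler divergence from $G$. Put
$$s(\theta)=T(F_\theta),\qquad c=\partial s(\theta_0)/\partial\theta,\qquad J=-{\rm E}\,I(Y_1;\theta_0).$$
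The model's estimator is $\widehat\mu_{\rm pm}=s(\widehat\theta)$. Throughout, $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor, $I_d$ is the identity matrix, and matrix square roots are symmetric. We use three conditions.

**(D0)** In each model, $\theta_0$ is an interior point and $J$ is finite and nonsingular. Near $\theta_0$, $\log f(y;\theta)$ has three continuous derivatives, the third being bounded by an integrable function $B(y)$. The estimator $\widehat\theta$ is a consistent solution of the likelihood equation.

**(D1)** $T(G)=A(\xi,\zeta)$, where $\xi={\rm E}\,h(Y_1)$ is a vector of means and $\zeta$ is a vector of functionals satisfying
$$\zeta(\widehat G_n)-\zeta=n^{-1}\sum_i\phi(Y_i)+o_{\rm pr}(n^{-1/2}),\qquad {\rm E}\,\phi(Y_1)=0,\quad{\rm E}|\phi(Y_1)|^2<\infty .$$
There are estimates $\widehat\phi_i$ with $n^{-1}\sum_i|\widehat\phi_i-\phi(Y_i)|^2\to_{\rm pr}0$. Either $\xi$ or $\zeta$ may be absent.

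**(D2)** For some $r\in[4/3,2]$, with $r'$ defined by $1/r+1/r'=3/2$, the moments ${\rm E}|h(Y_1)|^r$, ${\rm E}|u(Y_1;\theta_0)|^r$ and ${\rm E}|I(Y_1;\theta_0)|^{r'}$ are finite. The functions $A$ and $s$ are twice continuously differentiable near $(\xi,\zeta)$ and $\theta_0$; once is enough if $r=2$.

The case $r=2$, $r'=1$ gives the moment assumptions of JH. Their conditions (C1), (C3) and (C4) yield the expansion in (D1) with $\zeta=T$. The assumption on $\widehat\phi_i$ and the continuity of the derivatives are then needed only for variance estimation. Quantiles satisfy (D1) when the density there is positive, continuous and consistently estimated. At the other end, $r=r'=4/3$.

The influence functions are
$$\psi_0(y)=A_\xi^{\rm t}\{h(y)-\xi\}+A_\zeta^{\rm t}\phi(y),\qquad \psi_j(y)=c_j^{\rm t}J_j^{-1}u_j(y;\theta_{0,j}),\quad j=1,\ldots,k,$$
where $A_\xi$ and $A_\zeta$ are the gradients of $A$. We estimate $\psi_j(Y_i)$ by plug-in, using $\widehat\phi_i$ and $\widehat J=-n^{-1}\sum_iI(Y_i;\widehat\theta)$, and call the result $\widehat\psi_{j,i}$.

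Let $D$ be a fixed $d\times(k+1)$ matrix, and set
$$\Delta_n=D\big(\widehat\mu_{\rm np}-\mu,\ \widehat\mu_{{\rm pm},1}-s_1(\theta_{0,1}),\ldots,\widehat\mu_{{\rm pm},k}-s_k(\theta_{0,k})\big)^{\rm t},$$
$$X_i=D\big(\psi_0(Y_i),\ldots,\psi_k(Y_i)\big)^{\rm t},\qquad \widehat X_i=D\big(\widehat\psi_{0,i},\ldots,\widehat\psi_{k,i}\big)^{\rm t},\qquad\widehat\Sigma=n^{-1}\sum_i\widehat X_i\widehat X_i^{\rm t}.$$
Then ${\rm E}X_1=0$. The identity matrix $D$ gives the full vector of estimators, and contrasts give the estimated biases.

**Theorem 1.** *Assume* (D0)–(D2), *and that $\Pr(t^{\rm t}X_1=0)<1$ for every $t\ne0$. The following statements are equivalent.*

(a) $\sqrt n\,\widehat\Sigma^{-1/2}\Delta_n\xrightarrow{d}{\rm N}_d(0,I_d)$.

(b) $\widehat Q_n=n\Delta_n^{\rm t}\widehat\Sigma^{-1}\Delta_n\xrightarrow{d}\chi^2_d$.

(c) *There are nonrandom $d\times d$ matrices $M_n$ with* $nM_n\Delta_n\xrightarrow{d}{\rm N}_d(0,I_d)$.

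(d) *The largest estimated leverage vanishes:* $\max_{i\le n}n^{-1}\widehat X_i^{\rm t}\widehat\Sigma^{-1}\widehat X_i\to_{\rm pr}0$.

(e) $\displaystyle\lim_{x\to\infty}\ \sup_{|t|=1}\ \frac{x^2\Pr(|t^{\rm t}X_1|>x)}{{\rm E}\min\{(t^{\rm t}X_1)^2,x^2\}}=0$.

*Moreover, if $\widehat Q_n$ has any limit distribution, its mean is at least $d$. If that limit has mean $d$ and variance $2d$, then* (a)–(e) *hold.*

With a finite covariance matrix $\Sigma$, (2.2) below gives (c) with $M_n=(n\Sigma)^{-1/2}$. For $k=1$ and $D=I_2$ this is the conclusion of JH's Proposition 1.

The hard implication is from (b) to the other statements. It rests on the next theorem. For vectors $X_1,\ldots,X_n$ in $\mathbb R^d$, write
$$S_n=\sum_iX_i,\qquad V_n=\sum_iX_iX_i^{\rm t},\qquad Q_n=S_n^{\rm t}V_n^+S_n,\qquad\ell_i=X_i^{\rm t}V_n^+X_i,$$
where $V_n^+$ is the Moore–Penrose inverse.

**Theorem 2.** *For each $n$, let $X_1,\ldots,X_n$ be i.i.d. in $\mathbb R^d$, with a distribution that may depend on $n$. Assume that $d$ is fixed and that $\Pr(V_n\text{ is singular})\to0$.*

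(i) *If $Q_n\xrightarrow{d}Q$, then ${\rm E}\,Q\ge d$. If in addition ${\rm E}\,Q=d$, then*
$${\rm Var}\,Q=2d-2\lim_{n\to\infty}{\rm E}\sum_i\ell_i^2 .$$

(ii) *If $\max_i\ell_i\to_{\rm pr}0$, there are nonrandom positive definite $M_n$ such that $Z=M_nX_1$ satisfies*
$$n\Pr(|Z|>\delta)\to0\ \text{ for all }\delta>0,\qquad n\,{\rm E}\,ZZ^{\rm t}\mathbf 1_{\{|Z|\le1\}}\to I_d. \tag{2.1}$$

(iii) *The following are equivalent: $V_n^{-1/2}S_n\xrightarrow{d}{\rm N}_d(0,I_d)$; $Q_n\xrightarrow{d}\chi^2_d$; and $M_nS_n\xrightarrow{d}{\rm N}_d(0,I_d)$ for some nonrandom $M_n$. Any such $M_n$ satisfy* (2.1).

Note that (2.1) implies $M_nV_nM_n^{\rm t}\to_{\rm pr}I_d$. Indeed, with probability tending to one no term has $|M_nX_i|>\delta$. The sum of the remaining terms has mean tending to $I_d$ and total variance at most $\delta^2\{d+o(1)\}$, and $\delta$ is arbitrary.

Two lemmas connect the theorems.

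**Lemma 1.** *Under* (D0)–(D2),
$$n\Delta_n=S_n+o_{\rm pr}(n^{1/2}),\qquad\sum_i|\widehat X_i-X_i|^2=o_{\rm pr}(n). \tag{2.2}$$

*Proof.* Write $\|g\|_n=(\sum_i|g(Y_i)|^2)^{1/2}$. If ${\rm E}|g(Y_1)|^p<\infty$ with $1\le p<2$, the Marcinkiewicz–Zygmund law shows that $\sum_i\{g(Y_i)-{\rm E}\,g(Y_1)\}$ and $\|g\|_n$ are both $o_{\rm pr}(n^{1/p})$. For $p=2$ they are $O_{\rm pr}(n^{1/2})$.

It suffices to treat one model. Let $u$ and $I$ be evaluated at $\theta_0$. Expanding the likelihood equation gives
$$nJ(\widehat\theta-\theta_0)=\sum_iu(Y_i)+\sum_i\{I(Y_i)+J\}(\widehat\theta-\theta_0)+O_{\rm pr}(n|\widehat\theta-\theta_0|^2). \tag{2.3}$$
By consistency, $\widehat\theta-\theta_0=\{J+o_{\rm pr}(1)\}^{-1}n^{-1}\sum_iu(Y_i)$. Hence
$$e_n=|\widehat\theta-\theta_0|+|\bar h-\xi|+|\zeta(\widehat G_n)-\zeta|+n^{-1}(\|u\|_n+\|h-\xi\|_n+\|\phi\|_n)$$
is both $O_{\rm pr}(n^{1/r-1})$ and $o_{\rm pr}(n^{-1/4})$. Consequently
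$$ne_n^2=o_{\rm pr}(n^{1/2}),\qquad e_n\,o_{\rm pr}(n^{1/r'})=o_{\rm pr}(n^{1/2}). \tag{2.4}$$
The last two terms of (2.3) are thus $o_{\rm pr}(n^{1/2})$. Taylor expansion of $s$ and $A$ leaves remainders $O_{\rm pr}(e_n^2)$, or $o_{\rm pr}(e_n)$ when $r=2$. This proves the first claim.

For the second, (2.4) gives
$$\|u(\cdot\,;\widehat\theta)-u\|_n\le e_n\|I\|_n+O_{\rm pr}(e_n^2)\|B\|_n=o_{\rm pr}(n^{1/2}).$$
The coefficients $c^{\rm t}J^{-1}$, $A_\xi$ and $A_\zeta$ are estimated with error $O_{\rm pr}(e_n)+o_{\rm pr}(n^{1/r'-1})$. They multiply functions whose $\|\cdot\|_n$ norm is at most $ne_n$, so these errors also contribute $o_{\rm pr}(n^{1/2})$. The same is true of replacing $\xi$ by $\bar h$ and $\phi(Y_i)$ by $\widehat\phi_i$. ∎

The next fact goes back to Vu, Maller and Klass (1996).

**Lemma 2.** *If $P_n$ and $R_n$ are positive definite and $R_n^{-1/2}P_nR_n^{-1/2}\to_{\rm pr}I_d$, then $P_n^{-1/2}R_n^{1/2}\to_{\rm pr}I_d$.*

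*Proof.* The matrix $F_n=P_n^{1/2}R_n^{-1/2}$ satisfies $F_n^{\rm t}F_n\to_{\rm pr}I_d$. As a product of two positive definite matrices, it has positive eigenvalues. The only orthogonal matrix whose eigenvalues are real and nonnegative is $I_d$, so compactness gives $F_n\to_{\rm pr}I_d$. Now invert and transpose. ∎

*Proof of Theorem 1.* For large $R$ the matrix ${\rm E}\,X_1X_1^{\rm t}\mathbf 1_{\{|X_1|\le R\}}$ is positive definite. Hence, for some $c_0>0$,
$$\Pr(V_n\ge c_0nI_d)\to1. \tag{2.5}$$
By (2.2), $\sum_i|V_n^{-1/2}(\widehat X_i-X_i)|^2\to_{\rm pr}0$, and so $V_n^{-1/2}(n\widehat\Sigma)V_n^{-1/2}\to_{\rm pr}I_d$. Lemma 2 then gives
$$\sqrt n\,\widehat\Sigma^{-1/2}\Delta_n=\{I_d+o_{\rm pr}(1)\}\{V_n^{-1/2}S_n+o_{\rm pr}(1)\}.$$
Likewise, the estimated leverages differ from the $\ell_i$ by $o_{\rm pr}(1)$, uniformly in $i$. Thus (a), (b) and (d) are equivalent to their counterparts for $V_n^{-1/2}S_n$, $Q_n$ and $\ell_i$. Also, $\widehat Q_n$ and $Q_n$ have the same limit distribution if either has one.

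Next we show that (c) is equivalent to $M_nS_n\xrightarrow{d}{\rm N}_d(0,I_d)$. By (2.2), it is enough that each statement forces $|M_n|=O(n^{-1/2})$. For the statement about $S_n$, this follows from $M_nV_nM_n^{\rm t}\to_{\rm pr}I_d$ and (2.5).

Suppose instead that (c) holds and that $\sqrt n|M_n|\to\infty$ along a subsequence. A leading right singular vector $t_n$ of $M_n$, of unit length, then has $t_n^{\rm t}S_n/\sqrt n\to_{\rm pr}0$. But $X_1$ has mean zero, so by assumption it is not concentrated on an affine hyperplane. Its characteristic function therefore has modulus at most $1-c_1|t|^2$ near zero, for some $c_1>0$. This gives $|{\rm E}\exp({\rm i}\,t_n^{\rm t}S_n/\sqrt n)|\le e^{-c_1}$, a contradiction.

Theorem 2(iii) now shows that (a), (b) and (c) are equivalent. By Theorem 2(i), any limit of $\widehat Q_n$ has mean at least $d$, and a limit with mean $d$ and variance $2d$ implies (d). In particular (b) implies (d).

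Assume (d). Take $M_n$ from Theorem 2(ii) and put $\sigma_n(t)=|M_n^{-1}t|$. Since $|t^{\rm t}X_1|\le\sigma_n(t)|M_nX_1|$, (2.1) gives, uniformly in $|t|=1$,
$$n\Pr\{|t^{\rm t}X_1|>\sigma_n(t)\}\to0,\qquad n\,{\rm E}\min\{(t^{\rm t}X_1)^2/\sigma_n(t)^2,1\}\to1 .$$
By (2.5), $\sigma_n(t)\to\infty$. For large $x$, let $n$ be the largest index with $\sigma_n(t)\le x$. This index tends to infinity with $x$, uniformly in $t$. The ratio in (e) is at most
$$\frac{\Pr\{|t^{\rm t}X_1|>\sigma_n(t)\}}{{\rm E}\min\{(t^{\rm t}X_1)^2/\sigma_{n+1}(t)^2,1\}},$$
which tends to zero uniformly. So (d) implies (e).

Finally, Hahn and Klass (1980) proved that, for a mean-zero distribution not concentrated on a hyperplane, (e) holds if and only if $M_nS_n\xrightarrow{d}{\rm N}_d(0,I_d)$ for some nonrandom $M_n$. So (e) implies (c). ∎

## 3. Self-Normalised Sums

The plan of comparing two moments of $Q_n$ with those of the $\chi^2$ law comes from Giné, Götze and Mason (1997). The final calculation with random signs is the one behind the symmetric case of Giné and Götze (2004).

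Without symmetry there are two obstacles: moments of $Q_n$ need not converge, and the cross terms do not vanish. We remove the first by adding a suitably chosen ridge to $V_n$. For the second, we show that the expected cross terms form a sum of squares. A limit with mean $d$ forces these squares to be small, which supplies as much symmetry as the argument needs.

### 3.1. A choice of coordinates

The matrix in the next lemma is the multivariate $t$ functional of scatter; see Kent and Tyler (1991) and Dudley, Sidenko and Wang (2009). We include a short proof of the case needed.

**Lemma 3.** *Let $\gamma>0$, and suppose $\Pr(t^{\rm t}X\ne0)>\gamma d$ for all $t\ne0$. There is a positive definite $C$ such that $Z=C^{-1/2}X$ satisfies ${\rm E}\{ZZ^{\rm t}/(1+|Z|^2)\}=\gamma I_d$.*

*Proof.* We seek a fixed point of $\Phi(C)=\gamma^{-1}{\rm E}\{XX^{\rm t}/(1+X^{\rm t}C^{-1}X)\}$. This map preserves positive definiteness and matrix order. For large $R$ we have $\Phi(RI_d)\le RI_d$, so the iterates $C_m$ started at $RI_d$ decrease to a limit $C$.

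Since ${\rm Tr}(C_m^{-1}C_{m+1})\le d$,
$${\rm E}\,\frac{X^{\rm t}C_m^{-1}X}{1+X^{\rm t}C_m^{-1}X}\le\gamma d .$$
If $Ct=0$ for some $t\neq0$, then $X^{\rm t}C_m^{-1}X\ge(t^{\rm t}X)^2/(t^{\rm t}C_mt)\to\infty$ whenever $t^{\rm t}X\ne0$. This contradicts the hypothesis. So $C$ is positive definite, and $\Phi(C)=C$ by dominated convergence. ∎

Under the assumption of Theorem 2, $\sup_{t\ne0}\Pr(t^{\rm t}X_1=0)^n\to0$, and therefore $n\inf_{t\ne0}\Pr(t^{\rm t}X_1\ne0)\to\infty$. For any fixed $L\ge1$, the lemma applies with $\gamma=L/n$ once $n$ is large. Nonsingular linear transformations leave $Q_n$ and the $\ell_i$ unchanged. We may thus use coordinates in which
$$n\,{\rm E}\,\frac{X_1X_1^{\rm t}}{1+|X_1|^2}=LI_d,\qquad\text{and hence}\qquad n\,{\rm E}\min(|X_1|^2,1)\le2Ld. \tag{3.1}$$

The matrix $U=\sum_iX_iX_i^{\rm t}/(1+|X_i|^2)$ satisfies $U\le V_n$ and ${\rm E}|U-LI_d|^2\le Ld$. By Chebyshev's inequality,
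$$\Pr\{V_n\ge(L/2)I_d\}\ge1-4d/L. \tag{3.2}$$
In these coordinates define
$$Q_n'=S_n^{\rm t}(I_d+V_n)^{-1}S_n .$$
We always have $Q_n'\le Q_n$. On the event in (3.2), also $Q_n'\ge(1-2/L)Q_n$.

**Lemma 4.** *Fix $L$, and suppose $Q_n\xrightarrow{d}Q$. In the coordinates* (3.1), *the sequence $m_n=n\,{\rm E}\,X_1\mathbf 1_{\{|X_1|\le1\}}$ is bounded, and $\limsup_n{\rm E}\,Q_n'\le{\rm E}\,Q$.*

*Proof.* Let $N$ count the observations with $|X_i|>1$, and put $\pi=\Pr(|X_1|>1)\le2Ld/n$. Then $\Pr(N=0)$ stays bounded away from zero for large $n$.

Given $N=0$ the observations are i.i.d., and $S_n$ has mean $m_n/(1-\pi)$. Both $|S_n-m_n/(1-\pi)|^2$ and ${\rm Tr}\,V_n$ have conditional mean at most $4Ld$. With conditional probability at least $1/2$, both are at most $16Ld$. Since $|S_n|^2\le Q_n{\rm Tr}\,V_n$, in that case
$$|m_n|\le4(Ld)^{1/2}(1+Q_n^{1/2}).$$
As $Q_n$ is tight, $m_n$ is bounded.

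Next, because $2x-x^2\le\min(1,2x)$,
$$Q_n'=\max_t\Big[\sum_i\{2t^{\rm t}X_i-(t^{\rm t}X_i)^2\}-|t|^2\Big]\le N+\Big|\sum_iX_i\mathbf 1_{\{|X_i|\le1\}}\Big|^2 .$$
The last sum has bounded independent terms, bounded mean and bounded total variance. Its fourth moment is therefore bounded, as is ${\rm E}N^2$. Thus $Q_n'$ is uniformly integrable. Together with $Q_n'\le Q_n$, this proves the second claim. ∎

### 3.2. The mean as a measure of asymmetry

For $z\in\mathbb R^d$ write $\rho=(1+|z|^2)^{-1/2}$ and $w=\rho z$. Then $w$ ranges over the open unit ball and $\rho^2=1-|w|^2$. For a fixed positive definite matrix $W$, let $\nu_W$ be $n$ times the distribution of $z=W^{-1/2}X_1$. Define
$$\lambda(W)=\int|w|^2\,{\rm d}\nu_W,\qquad\Gamma(W)=\sum_{m=1,3,5,\ldots}\Big|\int\rho\,w^{\otimes m}\,{\rm d}\nu_W\Big|^2 .$$
Note that $\Gamma$ vanishes for symmetric distributions.

**Lemma 5.** *In the coordinates* (3.1), *let $W$ be distributed as $I_d+\sum_{i<n}X_iX_i^{\rm t}$. Then ${\rm E}\,X_1^{\rm t}(I_d+V_n)^{-1}X_2\ge0$, and*
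$$(1+1/n)^2\,{\rm E}\,Q_n'\ge d-6d^2/L+{\rm E}\,\Gamma(W), \tag{3.3}$$
$${\rm E}\,\lambda(W)\le d,\qquad{\rm E}\,\lambda(W)^2\le4d^2. \tag{3.4}$$

*Proof.* Fix a positive definite $W$ for the moment, and put $z_i=W^{-1/2}X_i$ for $i=1,2$. Let $Z$ be the matrix with columns $z_1,z_2$. The off-diagonal entry of the identity $Z^{\rm t}(I_d+ZZ^{\rm t})^{-1}Z=I_2-(I_2+Z^{\rm t}Z)^{-1}$ reads
$$X_1^{\rm t}(W+X_1X_1^{\rm t}+X_2X_2^{\rm t})^{-1}X_2=\frac{z_1^{\rm t}z_2}{(1+|z_1|^2)(1+|z_2|^2)-(z_1^{\rm t}z_2)^2}=\sum_{m\ {\rm odd}}\rho_1\rho_2(w_1^{\rm t}w_2)^m .$$
The terms have a common sign, and their sum is at most one in absolute value. We may therefore integrate term by term. By independence,
$${\rm E}\,X_1^{\rm t}(W+X_1X_1^{\rm t}+X_2X_2^{\rm t})^{-1}X_2=n^{-2}\Gamma(W)\ge0. \tag{3.5}$$
Conditioning on $X_3,\ldots,X_n$ gives the first claim.

Now add an observation $X_{n+1}$ from the same distribution. Let $\widetilde V$ and $\widetilde Q$ be the versions of $V_n$ and $Q_n'$ for the enlarged sample. Separating diagonal from off-diagonal terms and using (3.5),
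$${\rm E}\,\widetilde Q=d-{\rm E}\,{\rm Tr}(I_d+\widetilde V)^{-1}+(1+1/n)\,{\rm E}\,\Gamma(W).$$
By (3.2), the expected trace is at most $d(2/L+4d/L)\le6d^2/L$. The function $(x,M)\mapsto x^{\rm t}M^{-1}x$ is jointly convex, and decreasing in $M$. Averaging over the $n+1$ ways of deleting one observation therefore gives ${\rm E}\,Q_n'\ge\{n/(n+1)\}^2{\rm E}\,\widetilde Q$. This proves (3.3).

For (3.4), call $X_i^{\rm t}(I_d+\sum_jX_jX_j^{\rm t})^{-1}X_i$ the ridge leverage of $X_i$ in the sample over which $j$ runs. In any sample the ridge leverages sum to at most $d$. If $W$ is formed from the other observations, the ridge leverage of $X_i$ equals $|w_i|^2$. By exchangeability, ${\rm E}\,\lambda(W)\le d$.

In the enlarged sample, form $W$ from $X_3,\ldots,X_{n+1}$, so that ${\rm E}\,\lambda(W)^2=n^2{\rm E}|w_1|^2|w_2|^2$. Let $l_i$ be the ridge leverage of $X_i$, and $l_{j|i}$ that of $X_j$ after $X_i$ is deleted. Then $l_{2|1}=|w_2|^2$. When $|z_1|\ge|z_2|$,
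$$l_1\ge\frac{|z_1|^2}{1+|z_1|^2+|z_2|^2}\ge\tfrac12|w_1|^2 .$$
Since $\sum_{i\ne j}l_il_{j|i}\le d^2$, symmetry gives ${\rm E}|w_1|^2|w_2|^2\le4\,{\rm E}\,l_1l_{2|1}\le4d^2/\{n(n+1)\}$. ∎

The next lemma shows that $\Gamma$ controls the effect of changing the sign of one observation. For $a,z\in\mathbb R^d$ put
$$q(a,z)=(a+z)^{\rm t}(I_d+zz^{\rm t})^{-1}(a+z)=|a|^2-(a^{\rm t}w)^2+|w|^2+2\rho\,a^{\rm t}w. \tag{3.6}$$
Fix an infinitely differentiable $F\colon\mathbb R\to[-1,1]$ with compact support, and let
$$g_a(z)=\tfrac12\{F(q(a,z))-F(q(a,-z))\}.$$

**Lemma 6.** *For $R,\varepsilon>0$ there is a constant $C_{R,\varepsilon}$, depending otherwise only on $F$ and $d$, such that*
$$\Big|\int g_a\,{\rm d}\nu_W\Big|\le C_{R,\varepsilon}\Gamma(W)^{1/2}+\varepsilon\lambda(W)\quad\text{for }|a|\le R.$$
*If $R$ is large enough, depending only on $F$, then $|\int g_a\,{\rm d}\nu_W|\le2\lambda(W)$ for $|a|>R$.*

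*Proof.* Let $|a|\le R$. The function $g_a$ is smooth and odd. Hence $g_a(z)=\beta_a^{\rm t}z+O(|z|^3)$ near zero, uniformly in $a$, with $\beta_a$ continuous in $a$. By (3.6), $q(a,z)-q(a,-z)=4\rho\,a^{\rm t}w$, so $g_a(z)\to0$ uniformly as $|z|\to\infty$. It follows that
$$r_a(w)=\{g_a(z)-\rho\,\beta_a^{\rm t}w\}/|w|^2$$
extends to a jointly continuous function on $\{|a|\le R\}\times\{|w|\le1\}$. It is odd in $w$ and vanishes for $|w|=1$.

Every continuous odd function on the ball that vanishes on the sphere is a uniform limit of functions $\rho P(w)$, with $P$ an odd polynomial. To see this, first approximate it by an odd function supported in the open ball. Then divide by $\rho$, apply the Weierstrass theorem and take odd parts.

The family $\{r_a\}$ is compact in the uniform norm. So there is a finite set of odd polynomials such that, for each $a$, one of them satisfies
$$\big|g_a(z)-\rho\{\beta_a^{\rm t}w+|w|^2P(w)\}\big|\le\varepsilon|w|^2\quad\text{for all }z.$$
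The polynomial in braces is odd, with degree and coefficients bounded uniformly in $a$. Its product with $\rho$ therefore has integral at most $C_{R,\varepsilon}\Gamma(W)^{1/2}$ in absolute value. This proves the first claim.

For the second, note that for $R>1$,
$$q(a,\pm z)\ge(R-1)^2/2\quad\text{when }|a|>R\text{ and }|z|\le1. \tag{3.7}$$
For large $R$ we thus have $g_a(z)=0$ on $|z|\le1$. Elsewhere $|g_a(z)|\le1\le2|w|^2$. ∎

### 3.3. Proof of Theorem 2

*Part* (i). Lemma 4 and (3.3) give ${\rm E}\,Q\ge d-6d^2/L$ for every $L$, so ${\rm E}\,Q\ge d$. Suppose now that ${\rm E}\,Q=d$. The same two results give, for each fixed $L$,
$$\limsup_n{\rm E}\,Q_n'\le d,\qquad\limsup_n{\rm E}\,\Gamma(W)\le6d^2/L. \tag{3.8}$$

Let $\tau_1,\ldots,\tau_n$ be independent fair signs, independent of the data. Let $Q_n^*$ be $Q_n$ computed from the $\tau_iX_i$. We show that $Q_n^*\xrightarrow{d}Q$ by inserting the signs one at a time, as in Lindeberg's method. The signs do not change $V_n$. Put
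$$S^{(j)}=\sum_{i\le j}\tau_iX_i+\sum_{i>j}X_i,\qquad Q^{(j)}=(S^{(j)})^{\rm t}(I_d+V_n)^{-1}S^{(j)}.$$
Then $Q^{(0)}=Q_n'$. In expectation the signs remove only off-diagonal terms, whose means are nonnegative by Lemma 5. Hence ${\rm E}\,Q^{(j)}\le{\rm E}\,Q_n'$.

Let
$$W_j=I_d+V_n-X_jX_j^{\rm t},\qquad a_j=W_j^{-1/2}(S^{(j-1)}-X_j),\qquad z_j=W_j^{-1/2}X_j.$$
The pair $(W_j,a_j)$ is independent of $(X_j,\tau_j)$, and $W_j$ is distributed as $W$ in Lemma 5. Since $Q^{(j-1)}=q(a_j,z_j)$ and $Q^{(j)}=q(a_j,\tau_jz_j)$,
$${\rm E}\,F(Q^{(0)})-{\rm E}\,F(Q^{(n)})=\frac1n\sum_{j=1}^n{\rm E}\int g_{a_j}\,{\rm d}\nu_{W_j}. \tag{3.9}$$
By (3.7), (3.4) and Markov's inequality,
$$\Pr(|a_j|>R)\le\Pr(|z_j|>1)+\Pr\{Q^{(j-1)}\ge(R-1)^2/2\}\le\frac{2d}n+\frac{2\,{\rm E}\,Q_n'}{(R-1)^2}.$$
Apply Lemma 6 in (3.9), with $R$ large. On the event $|a_j|>R$, use the Cauchy–Schwarz inequality and (3.4). With (3.8), this yields
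$$\limsup_n|{\rm E}\,F(Q^{(0)})-{\rm E}\,F(Q^{(n)})|\le C_{R,\varepsilon}\Big(\frac{6d^2}L\Big)^{1/2}+\varepsilon d+\frac{4d(2d)^{1/2}}{R-1}. \tag{3.10}$$

On the event in (3.2), $Q^{(0)}$ lies between $(1-2/L)Q_n$ and $Q_n$, and $Q^{(n)}$ lies between $(1-2/L)Q_n^*$ and $Q_n^*$. The function $F$ is Lipschitz with compact support. Replacing $Q^{(0)},Q^{(n)}$ by $Q_n,Q_n^*$ in (3.10) therefore costs $O(1/L)$, uniformly in $n$.

Neither $Q_n$ nor $Q_n^*$ depends on the coordinates, so neither depends on $L$. Let first $L\to\infty$, and then $\varepsilon\to0$ and $R\to\infty$. We obtain ${\rm E}\,F(Q_n)-{\rm E}\,F(Q_n^*)\to0$ for every such $F$. Hence $Q_n^*\xrightarrow{d}Q$.

Finally, $Q_n^*=\tau^{\rm t}H\tau$, where $H=(X_i^{\rm t}V_n^+X_j)$ is a projection matrix with diagonal entries $\ell_i$. Its rank $d_n$ is at most $d$ and equals $d$ with probability tending to one. Given the data, $Q_n^*$ is a sum of $d_n$ squared Rademacher sums of unit variance. Its fourth moment is therefore bounded, by Khintchine's inequality. Thus
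$${\rm E}\,Q^2=\lim_n{\rm E}(Q_n^*)^2=\lim_n{\rm E}\Big(d_n^2+2d_n-2\sum_i\ell_i^2\Big),$$
which is the variance formula.

*Part* (ii). For a fixed distribution this is essentially due to Maller (1993). Let $M_n$ be the transformation giving (3.1) with $L=1$, and work in those coordinates. Fix $\delta\in(0,1]$ and put $\pi=\Pr(|X_1|>\delta)$, so that $n\pi\le2d/\delta^2$.

The probability that exactly one observation has norm above $\delta$ is $n\pi(1-\pi)^{n-1}$. For large $n$ this is at least a positive constant times $n\pi$. Given that event, the squared norms of the other observations sum to at most $8d$ with probability at least $1/2$. The exceptional observation then has
$$\ell_i\ge|X_i|^2/{\rm Tr}\,V_n\ge\delta^2/(\delta^2+8d).$$
Hence $n\pi\to0$. By (3.1), the matrix $n\,{\rm E}\,X_1X_1^{\rm t}\mathbf 1_{\{|X_1|\le1\}}$ differs from $I_d$ by at most $2d\delta^2+n\pi$. Since $\delta$ is arbitrary, (2.1) follows.

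*Part* (iii). The first statement clearly implies the second.

If $Q_n\xrightarrow{d}\chi_d^2$, part (i) gives $\max_i\ell_i\to_{\rm pr}0$. In the coordinates of part (ii) we then have $V_n\to_{\rm pr}I_d$, and $m_n$ is bounded by Lemma 4. The Lindeberg central limit theorem, applied to the truncated vectors, gives $S_n-m_n\xrightarrow{d}{\rm N}_d(0,I_d)$. If $m_n\to m$ along a subsequence, the limit of $Q_n$ has mean $d+|m|^2$, so $m=0$. This proves the third statement.

Suppose the third statement holds. The $n$th power of the characteristic function of $M_nX_1$ tends locally uniformly to $e^{-|t|^2/2}$, so $M_nX_1\to_{\rm pr}0$. The classical normal convergence criterion for such arrays (Meerschaert and Scheffler (2001, Chap. 3)) states that the summed tail probabilities and truncated means tend to zero, and that the summed truncated covariances tend to $I_d$. This gives (2.1).

By polar decomposition and rotation invariance of the limit, we may take $M_n$ positive definite. Lemma 2, with $P_n=V_n$ and $R_n=M_n^{-2}$, then gives $V_n^{-1/2}S_n=\{I_d+o_{\rm pr}(1)\}M_nS_n$. This proves the first statement. ∎

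## 4. Properties and Consequences

### 4.1. The Student statistic

For estimators that are exact averages, no moment assumption is needed. Let $C_n=V_n-S_nS_n^{\rm t}/n$ be the centred sum of squares and products.

**Corollary 1.** *Let $X_1,X_2,\ldots$ be i.i.d. with a distribution not concentrated on an affine hyperplane. Then $C_n^{-1/2}S_n\xrightarrow{d}{\rm N}_d(0,I_d)$ if and only if* (e) *holds and ${\rm E}X_1=0$. The same condition is necessary and sufficient for $S_n^{\rm t}C_n^{-1}S_n\xrightarrow{d}\chi^2_d$.*

*Proof.* We have $S_n^{\rm t}C_n^{-1}S_n=Q_n/(1-Q_n/n)$. When either this statistic or $Q_n$ is tight, $V_n^{-1/2}C_nV_n^{-1/2}\to_{\rm pr}I_d$. By Lemma 2 we may therefore replace $C_n$ by $V_n$. Sufficiency follows from the Hahn–Klass theorem and Theorem 2(iii).

Conversely, a $\chi_d^2$ limit gives $\max_i\ell_i\to_{\rm pr}0$. The derivation of (e) from this in Section 2 did not use the mean. Condition (e) puts each coordinate in the domain of attraction of the normal law, so ${\rm E}|X_1|<\infty$ and ${\rm Tr}\,V_n=o_{\rm pr}(n^2)$. Since $|S_n|^2\le Q_n{\rm Tr}\,V_n$, the mean is zero. ∎

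### 4.2. Behaviour of the FIC

The FIC estimates the bias $b_j=s_j(\theta_{0,j})-\mu$ of model $j$ by $\widehat b_j=\widehat\mu_{{\rm pm},j}-\widehat\mu_{\rm np}$. Assume (D0)–(D2), with the functions $\psi_j-\psi_0$ linearly independent under $G$. Theorem 1 then shows that the usual $\chi^2_k$ confidence ellipsoids for $(b_1,\ldots,b_k)$ have correct limiting coverage at every level exactly when these differences satisfy (e).

Now take $k=1$ and $D=I_2$. Write $\widehat v_{\rm np},\widehat v_{\rm pm},\widehat v_{\rm c}$ for the entries of $\widehat\Sigma$, and put
$$\widehat\kappa=\widehat v_{\rm np}+\widehat v_{\rm pm}-2\widehat v_{\rm c},\qquad\widehat\eta=\widehat v_{\rm np}-\widehat v_{\rm c}.$$
As shown in Section 5.1 of JH, the FIC prefers the parametric model when $\max(\widehat\kappa,n\widehat b^2)\le2\widehat\eta$. With finite variances they find that a correct model is chosen with limiting probability $0.843$. The following extension needs only the one-dimensional case of Theorem 1.

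**Corollary 2.** *Assume* (D0)–(D2), *with $b=0$, ${\rm E}\,\psi_1(Y_1)^2<\infty$ and ${\rm E}\,\psi_0(Y_1)^2=\infty$. Then $n\widehat b^2/\widehat\eta\xrightarrow{d}\chi_1^2$ if and only if $\psi_0(Y_1)$ satisfies* (e). *In that case the FIC selects the parametric model with probability tending to $\Pr(\chi_1^2\le2)\doteq0.843$.*

*Proof.* By Lemma 1, $\widehat v_{\rm np}\to_{\rm pr}\infty$, while $\widehat v_{\rm pm}$ and $\sqrt n(\widehat\mu_{\rm pm}-\mu)$ are tight. By the Cauchy–Schwarz inequality, $\widehat\kappa/\widehat v_{\rm np}$ and $\widehat\eta/\widehat v_{\rm np}$ tend to one in probability. Hence $\Pr(\widehat\kappa\le2\widehat\eta)\to1$, and
$$\sqrt n\,\widehat b/\widehat\eta^{1/2}=-\{1+o_{\rm pr}(1)\}\sqrt n(\widehat\mu_{\rm np}-\mu)/\widehat v_{\rm np}^{1/2}+o_{\rm pr}(1).$$
Apply Theorem 1 to the nonparametric estimator alone. ∎

**Remark 1.** *The order $4/3$ cannot be lowered.* Given $1\le r<4/3$, choose $\alpha\in(r,4/3)$. Let $Y=(Y',Y'')$ have independent coordinates, with $Y'$ standard normal and $Y''$ symmetric stable of index $\alpha$. Take $k=0$ and $\mu={\rm E}Y'+({\rm E}Y'')^2$.

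Moments of order $r$ are finite. The influence function is $Y'$, so (e) holds. However, $\sqrt n(\widehat\mu_{\rm np}-\mu)$ is distributed as $Y'+n^{2/\alpha-3/2}(Y'')^2$, and the exponent is positive. Thus $\Pr(\widehat\mu_{\rm np}>\mu)\to1$, and both (a) and (c) fail.

## 5. Concluding Remarks

Condition (d) involves only the estimated influence values, which are already computed for the FIC scores. Under the assumptions of Theorem 1, their largest leverage tends to zero exactly when the joint normal approximation is asymptotically valid. It is therefore a natural diagnostic to report with a FIC table, although the theorem supplies no finite-sample threshold for it.

Theorem 2 lets the distribution change with $n$, whereas Theorem 1 is proved for fixed $G$. Both keep the dimension fixed. When (e) fails, they constrain the first two moments of a possible limit of $\widehat Q_n$, but do not identify that limit. A classification of such limits in several dimensions, matching that of Chistyakov and Götze (2004) in one, is not attempted here.
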